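\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\begin{document}
\title{On the Number of Untimed Positions That Determine a Relative Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many positions, given in order but without times, determine the coasting orbit of one spacecraft relative to another. The Clohessy-Wiltshire model is used, and the positions are assumed to span less than half an orbital period. It is proved that seven positions always determine an orbit lying in the target's orbital plane. Four positions always determine an orbit that leaves this plane, pure cross-track oscillations excepted. Both numbers are sharp, even for arbitrarily short arcs. For almost every orbit and sampling, the numbers are four and three, respectively. In particular, the three-position uniqueness behind Gibbs' method does not carry over to relative motion, contrary to an earlier claim. Examples show the ambiguity and its effect on collision checking.
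\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} impulsive formation flying and rendezvous, a Chaser Spacecraft (CS) moves near a Target Spacecraft (TS) along coasting arcs. These arcs are commonly described by the Clohessy-Wiltshire (CW) equations \cite{cw}. When an arc is specified or observed only through points on its path, one needs to know how many points fix the motion.

For Keplerian motion in an inertial frame, three positions determine the orbit without any timing information. This underlies the method of Gibbs \cite{gibbs}, which Mancini and Christian revisited through projective geometry \cite{mc}. Mancini et al. counted the orbits that meet five generic lines of sight \cite{mdlc}. Albouy and Ure\~na counted the arcs that join two positions in a given time \cite{au}. For relative motion, orbit determination from bearings is studied by LeGrand et al. \cite{ldp} and by Ardaens and Gaias \cite{ag}, and range-only ambiguities are analyzed by Wang et al. \cite{wbl}. These relative methods use timed measurements.

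The closest earlier work is by Shakouri \cite{sh}, who studies two-impulse CW transfers with fixed ends and a free flight time below half a period. Theorem 1 of \cite{sh} asserts that one intermediate position fixes the transfer, and a relative Gibbs method is suggested there as future work. That assertion turns out to be false. Lemma 1 of \cite{sh} verifies that the position is injective in the impulse at a fixed time, whereas the theorem needs injectivity in both variables together. The correct number of positions does not appear to have been investigated.

In this paper that number is found, under the same half-period restriction. Two different orbits in the TS's plane share at most six ordered positions (Theorem \ref{th1}). Two different out-of-plane orbits share at most three, unless they are pure cross-track oscillations (Theorem \ref{th2}). Both bounds are attained on arbitrarily short arcs. The generic numbers are given in Theorem \ref{th3}. The planar proof starts from Khovanskii's idea of bounding transcendental intersections by algebraic tangencies through Rolle's theorem \cite{kh}. This gives nine, and two comparison lemmas reduce it to six. The spatial proof uses the affine geometry of cyclic quadrilaterals.

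Section II sets up the problem and treats three positions. Section III proves the theorems. Section IV gives examples, and Section V concludes.

\section{Preliminaries}
\subsection{Notation and System Model}
The radial, along-track, and cross-track coordinates of the CS are $x$, $y$, and $z$. Time is scaled so that the mean motion of the TS is one. A dot denotes a time derivative, and $\mathbf 1$ is a vector of ones.

\begin{assumption}\label{as1}
The CS obeys $\ddot x=3x+2\dot y$, $\ddot y=-2\dot x$, and $\ddot z=-z$.
\end{assumption}

Put $\eta=-y/2$ and $r=(x,\eta,z)$. Then $z$ is a combination of $\cos t$ and $\sin t$, and
\begin{equation}\label{sol}
\begin{aligned}
x&=4p+P\cos t+Q\sin t,\\
\eta&=\eta_0+3pt+P\sin t-Q\cos t.
\end{aligned}
\end{equation}
The constant $p$ measures the along-track drift. With $u=x-p$ and $E=P^2+Q^2-9p^2$,
\begin{equation}\label{ints}
\begin{gathered}
\dot\eta=u,\qquad \ddot x=3p-u=3x-4u,\\
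\dot x^2=E+6pu-u^2.
\end{gathered}
\end{equation}
Consider two positions a time $2\alpha<\pi$ apart, and let $\bar x$ be the mean of their $x$-coordinates. Evaluating \eqref{sol} at $t=\pm\alpha$ gives
\begin{equation}\label{pair}
\tfrac12\Delta\eta=3p\alpha+(\bar x-4p)\tan\alpha.
\end{equation}

\subsection{Definitions}
\begin{definition}
An \emph{orbit} is a solution up to a shift of time. It is \emph{planar} if $z\equiv0$ and \emph{spatial} otherwise. It is \emph{axial} if $x\equiv0$, in which case only $z$ can vary.
\end{definition}

\begin{assumption}\label{as2}
Sampling times satisfy $t_1<\dots<t_n<t_1+\pi$.
\end{assumption}

\begin{definition}
Orbits $r$ and $\tilde r$ \emph{share $n$ positions} if $r(t_i)=\tilde r(\tilde t_i)$, $i=1,\dots,n$, for two time sequences that each satisfy Assumption \ref{as2}. Positions sampled from an orbit \emph{determine} it if no other orbit shares them.
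\end{definition}

Both assumptions are in force throughout. The following elementary fact is used repeatedly.

\begin{fact}\label{f1}
If $c_0+c_1\cos t+c_2\sin t$ has three zeros in an interval shorter than $\pi$, it vanishes identically. If $c_0=0$, two zeros are enough.
\end{fact}

Hence two orbits that share three positions are both planar or both spatial, and if one is axial, so is the other.

\subsection{Two and Three Shared Positions}
The first lemma is the usual uniqueness of a transfer with a given flight time.

\begin{lemma}\label{l1}
Two orbits that share two positions with equal elapsed times coincide.
\end{lemma}
\begin{IEEEproof}
After a time shift, their difference is a solution that vanishes at two times. For this solution \eqref{pair} reads $p(3\alpha-4\tan\alpha)=0$, so $p=0$. Fact \ref{f1} gives $x\equiv z\equiv0$, and then $\eta\equiv0$.
\end{IEEEproof}

\begin{proposition}\label{p1}
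Two non-axial orbits with the same $p$ that share three positions coincide.
\end{proposition}
\begin{IEEEproof}
Suppose they differ. Index the pairs $(1,2)$, $(2,3)$, $(1,3)$ by $l=1,2,3$. Let $\alpha_l,\tilde\alpha_l$ be half the elapsed times on the two orbits. Put $\delta_l=\alpha_l-\tilde\alpha_l$, $\sigma_l=\alpha_l+\tilde\alpha_l$, and $\chi_l=\bar x_l-4p$. By Lemma \ref{l1}, $\delta_l\ne0$, and by \eqref{pair},
$$\chi_l=-3p\,\delta_l\cos\alpha_l\cos\tilde\alpha_l/\sin\delta_l.$$
If $p=0$, every $\bar x_l$ vanishes. Then $x$ has three zeros and the orbits are axial. So $p\neq0$.

Both $\Delta\eta$ and $\alpha$ are additive, so \eqref{pair} gives $\chi_1\tan\alpha_1+\chi_2\tan\alpha_2=\chi_3\tan\alpha_3$, and likewise for $\tilde\alpha$. Adding these two identities yields
\begin{equation}\label{add}
\sigma_1R_1+\sigma_2R_2=(\sigma_1+\sigma_2)R_3,
\end{equation}
where
$$R_l=\frac{\delta_l\sin\sigma_l}{\sigma_l\sin\delta_l}
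=\exp\Big(-\int_{|\delta_l|}^{\sigma_l}\big(v^{-1}-\cot v\big)dv\Big).$$
The integrand is positive and increasing on $(0,\pi)$. The interval $[|\delta_3|,\sigma_3]$ contains the translate of $[|\delta_1|,\sigma_1]$ by $\sigma_2$, so $R_3<R_1$. Similarly $R_3<R_2$, which contradicts \eqref{add}.
\end{IEEEproof}

Thus three positions suffice when the drift is known. Without this knowledge they need not.

\begin{proposition}\label{p2}
There are two different planar orbits that share three positions on arbitrarily short arcs. The same holds for spatial non-axial orbits.
\end{proposition}
\begin{IEEEproof}
Fix $0<\alpha_0<\pi/2$. The planar transfer on $[-\alpha,\alpha]$ between the points $(x,\eta)=(1,\mp3\alpha_0/4)$ has $Q=\eta_0=0$ and
\begin{equation}\label{fam}
x=1+P(\cos t-\cos\alpha),\quad
P=\frac{3(\alpha_0-\alpha)}{4\sin\alpha-3\alpha\cos\alpha}.
\end{equation}
At $t=0$ it passes through $(1+h(\alpha),0)$, where $h=P(1-\cos\alpha)$. The function $h$ is positive on $(0,\alpha_0)$ and tends to zero at both ends. So every positive value below its maximum is taken at least twice. The corresponding orbits have different amplitudes $P$, and both arcs last less than $2\alpha_0$. Adding $z=\sin t/\sin\alpha$ to each gives the spatial pair.
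\end{IEEEproof}

\section{Main Results}
\subsection{Planar Orbits}
In the next three lemmas, $j=1,2$ labels two planar orbits with nonconstant $x$ and $p_1\ne p_2$. A value of $x$ is called a \emph{level}. On the interior $I_j$ of the range of $x$, define
$$u_j=x-p_j,\quad w_j=\sqrt{E_j+6p_ju_j-u_j^2},\quad q_j=u_j/w_j.$$
By \eqref{ints}, $d\eta/dx$ equals $q_j$ while $x$ rises and $-q_j$ while $x$ falls. Where $u_j\neq0$, also put
\begin{equation}\label{g}
g_j=1+q_j^{-2}=(E_j+6p_ju_j)/u_j^2.
\end{equation}
A \emph{tangency level} is a point of $I_1\cap I_2$ at which $q_1=q_2$. At such a level $u_1u_2>0$.

\begin{lemma}\label{l2}
There are at most three tangency levels. Suppose there are three. After a possible reflection $r\mapsto-r$ of both orbits and an exchange of labels, denote them by $\ell_1<\ell_2<\ell_3$. Then:

(i) $p_1>p_2$, $E_1<0<E_2$, and $u_1>0$ on $I_1$.

(ii) On $I_1\cap I_2$, both $q_2-q_1$ and $g_1-g_2$ have the sign of $\prod_k(x-\ell_k)$.
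\end{lemma}
\begin{IEEEproof}
The equation $q_1^2=q_2^2$ is equivalent to the vanishing of
\begin{equation}\label{cubic}
\Pi(x)=u_2^2(E_1+6p_1u_1)-u_1^2(E_2+6p_2u_2).
\end{equation}
This is a cubic with leading coefficient $6D$, where $D=p_1-p_2$.

Suppose it has three distinct roots that are tangency levels. None lies in the closed interval between $p_1$ and $p_2$. So $\Pi(p_1)=D^2E_1$ and $\Pi(p_2)=-D^2E_2$ are nonzero and of equal sign. One orbit therefore has $E_j<0$, and by \eqref{ints} its $u_j$ has no zero on $I_j$. Hence $u_1$ and $u_2$ have one sign at all three levels.

Reflect to make this sign positive, and label so that $D>0$. Then $\Pi(p_1)=6D\prod_k(p_1-\ell_k)<0$, which gives (i). Part (ii) follows from $u_2>u_1>0$ and $g_1-g_2=\Pi/(u_1u_2)^2$.
\end{IEEEproof}

An \emph{apsis} is a zero of $\dot x$. Suppose both orbits have an apsis at $t=0$, and that both are minima or both are maxima of $x$. Then $x_j(t)$ is even and $\eta_j(t)-\eta_j(0)$ is odd. Let $\theta_j(x)\in[0,\pi]$ be the time at which orbit $j$ reaches the level $x$, and put
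$$G_j(x)=\eta_j(\theta_j(x))-\eta_j(0),\qquad H=G_2-G_1.$$
Thus $G_j'=q_j$ for minima and $G_j'=-q_j$ for maxima.

\begin{lemma}\label{l3}
Let the apsides be minima and $p_1>p_2$. Suppose $H$ has a local maximum at a tangency level $\ell$, with $u_1(\ell)>0$ and $\theta_1(\ell),\theta_2(\ell)<\pi/2$. Then $H(\ell)<0$.
\end{lemma}
\begin{IEEEproof}
At $\ell$, let $\mu=w_j/u_j>0$, which does not depend on $j$, and let $\zeta_j=\cot\theta_j>0$. At time $\theta_j$ one has $\ddot x_j=w_j\zeta_j$. So \eqref{ints} gives
$$u_j(4+\mu\zeta_j)=3\ell,\qquad 3p_j=u_j(1+\mu\zeta_j).$$
Hence $\ell>0$, and $u_2>u_1$ implies $\zeta_2<\zeta_1$.

Since $w_j'=\zeta_j$, one finds $q_j'=(\mu-\zeta_j)(4+\mu\zeta_j)/(3\ell\mu^2)$. The condition $H''(\ell)\le0$ therefore reads
\begin{equation}\label{L}
\int_{\zeta_2}^{\zeta_1}L(\zeta)\,d\zeta\ge0,\qquad L(\zeta)=\mu^2-4-2\mu\zeta.
\end{equation}
Next, $G_j=3p_j\theta_j-w_j=3\ell\,\Gamma(\zeta_j)$, where
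$$\Gamma(\zeta)=\theta-\frac{3\theta+\mu}{4+\mu\zeta},\qquad\theta=\operatorname{arccot}\zeta.$$
Put $\omega=(1+\zeta^2)^{-1}(4+\mu\zeta)^{-2}$. Differentiation gives
$$\Gamma'=\omega\big[L+3\mu\big(\theta(1+\zeta^2)-\zeta\big)\big]>\omega L,$$
because $\theta>\sin\theta\cos\theta$. Both $\omega$ and $L$ decrease for $\zeta>0$. By Chebyshev's integral inequality, the mean of $\omega L$ over $[\zeta_2,\zeta_1]$ is at least the product of their means. This product is nonnegative by \eqref{L}. Hence $G_1(\ell)>G_2(\ell)$.
\end{IEEEproof}

\begin{lemma}\label{l4}
Suppose there are three tangency levels, normalized as in Lemma \ref{l2}, and the apsides are maxima. Then $H(\ell_3)<0$.
\end{lemma}
\begin{IEEEproof}
From \eqref{g}, $g_j'=-2(E_j+3p_ju_j)/u_j^3$. This is negative from $\ell_2$ up to the apsis of orbit $j$, for the following reasons. For $j=2$, one has $2(E_2+3p_2u_2)=E_2+g_2u_2^2>0$. For $j=1$, the inequality $0<w_1^2<6p_1u_1$ gives $p_1>0$, so $E_1+3p_1u_1$ increases with $x$. It is already positive at $\ell_2$, since $g_1'(\ell_2)\le g_2'(\ell_2)<0$ by Lemma \ref{l2}(ii).

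Let $\gamma_k$ be the common value of $g_1$ and $g_2$ at $\ell_k$. On the range just considered, $g_j$ decreases from $\gamma_2$ through $\gamma_3$ to $1$. Since $g_ju_j-3p_j=(E_j+3p_ju_j)/u_j>0$, its inverse is
$$\hat x_j(\gamma)=p_j+\Big(3p_j+\sqrt{9p_j^2+E_j\gamma}\Big)/\gamma.$$
Put $\varphi=\gamma(\hat x_1-\hat x_2)$. As $E_1<0<E_2$,
$$\tfrac83\varphi'''=\frac{E_1^3}{(9p_1^2+E_1\gamma)^{5/2}}-\frac{E_2^3}{(9p_2^2+E_2\gamma)^{5/2}}<0.$$
By Lemma \ref{l2}(ii), $\varphi$ vanishes at $\gamma_3$ and $\gamma_2$ and is negative between them. So $\varphi''>0$ somewhere in $(\gamma_3,\gamma_2)$, and hence on all of $[1,\gamma_3]$. Also $\varphi'(\gamma_3)\le0$. It follows that $\varphi'<0<\varphi$ on $[1,\gamma_3)$, and therefore $(\varphi/\gamma)'<0$ there.

Finally, $G_j(\ell_3)$ is the integral of $q_j=(g_j-1)^{-1/2}$ from $\ell_3$ to the apsis. Substituting $x=\hat x_j(\gamma)$ gives
$$H(\ell_3)=\int_1^{\gamma_3}(\gamma-1)^{-1/2}(\varphi/\gamma)'\,d\gamma<0.$$
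\end{IEEEproof}

\begin{theorem}\label{th1}
Under Assumptions \ref{as1} and \ref{as2}, two different planar orbits share at most six positions. Hence seven positions determine every planar orbit. For every $T>0$, some two different planar orbits share six distinct positions on arcs that last less than $T$.
\end{theorem}
\begin{IEEEproof}
Suppose two different planar orbits share seven positions. If $x$ is constant on one, Fact \ref{f1} makes it the same constant on the other, and the orbits coincide by \eqref{sol}. So $x$ is nonconstant on both, and $p_1\ne p_2$ by Proposition \ref{p1}. Let $m\le3$ be the number of tangency levels.

\emph{Step 1: classification.} Cut each time axis at the apsides into left-closed intervals, on which $x$ rises (R) or falls (F). Each sampled arc meets at most one interval of each kind. Thus every shared position has type RR, FF, RF, or FR.

The positions occur in the same order on both orbits, so RF and FR each occur at most once. By Rolle's theorem, RR and FF each occur at most $m+1\leq4$ times. Hence both RR and FF occur, and the two arcs contain apsides of the same kind. Place these at $t=0$.

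Call a shared position \emph{early} if both of its times are negative, \emph{late} if both are nonnegative, and \emph{mixed} otherwise. The common order now prevents RF and FR from both occurring, so at most one position is mixed. Then $7\le2(m+1)+1$, which gives $m\ge2$.

Put $d=\eta_1(0)-\eta_2(0)$. Early levels satisfy $H=-d$ and late levels satisfy $H=d$. A mixed level $x_*$ satisfies
\begin{equation}\label{mixed}
|G_1(x_*)+G_2(x_*)|=|d|.
\end{equation}
On one orbit the mixed position lies between the early positions and the apsis. On the other it lies between the apsis and the late positions. So $x_*$ is strictly nearer to the apsides than every early or late level.

The tangency levels cut the closure of $I_1\cap I_2$ into pieces $J_0,\dots,J_m$, numbered away from the apsides. Attach each cut point to the piece of lower index. On each piece $H$ is strictly monotone, so the piece holds at most one early and one late position. Call it \emph{double} if it holds both. Three observations follow.

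(a) A double piece contains a zero of $H$.

(b) If a double piece lies beyond a tangency level $\ell$, each arc passes $\ell$ on both sides of its apsis. Hence $\theta_1(\ell),\theta_2(\ell)<\pi/2$.

(c) If $J_0$ is double and a mixed position exists, monotonicity gives $|H(x_*)|>|d|$.

\emph{Step 2: $m=2$.} All three pieces must be double, and a mixed position must exist. Reflect so that the apsides are minima, and label so that $p_1>p_2$. By (c) and \eqref{mixed}, $G_1(x_*)G_2(x_*)<0$, so $G_j(x_*)>0$ for some $j$. Since $G_j'=u_j/w_j$ and $u_j$ increases, $u_j(x_*)>0$, and thus $u_2(x_*)>0$. At both tangency levels $u_2$ is therefore positive, and so is $u_1$.

The equation $H=|d|$ has three solutions, strictly separated by the only two critical points of $H$. So $H-|d|$ changes sign at the middle solution, and one critical point is a local maximum with $H>|d|$. In view of (b), this contradicts Lemma \ref{l3}.

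\emph{Step 3: $m=3$.} Normalize as in Lemma \ref{l2}. Both kinds of apsis must now be considered.

Suppose the apsides are minima. Then $H$ decreases on $J_0$, increases on $J_1$, and decreases on $J_2$. In the situation of (c) one would have $H(x_*)>|d|$. Since $G_1\ge0$, this gives $G_1+G_2=H+2G_1>|d|$ at $x_*$, against \eqref{mixed}. So $J_0$ and the mixed position together account for at most two positions. Hence two of $J_1,J_2,J_3$ are double. One of $J_1,J_2$ is double, so $H(\ell_2)\ge0$ by (a). One of $J_2,J_3$ is double, so (b) applies to $\ell_2$. This contradicts Lemma \ref{l3}.

Suppose the apsides are maxima. Then $H\le H(\ell_3)<0$ on $J_0\cup J_1$, by Lemmas \ref{l2} and \ref{l4}. Neither piece is double. Seven positions therefore require a mixed position, together with an unmixed one at a level $x\in J_0$, where $x<x_*$. Both $G_j$ are nonnegative on $J_0$, so
$$|d|=|H(x)|<|H(x_*)|\le G_1(x_*)+G_2(x_*)=|d|.$$
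This contradiction proves the upper bound.

\emph{Step 4: sharpness.} Consider the orbit with $x(0)=X$, $\dot x(0)=\eta(0)=0$, and $\dot\eta(0)=1/v>0$. Near $t=0$, $x$ is an even analytic function of $\eta$. It satisfies $d^2x/d\eta^2=g'(x)/2$, so
\begin{equation}\label{taylor}
x=X+\tfrac14g'(X)\eta^2+\tfrac1{96}g'(X)g''(X)\eta^4+O(\eta^6).
\end{equation}
For $X=1$, \eqref{g} gives $g'=6v^2-8v$ and $g''=30v^2-24v^3$. For two such orbits,
$$g_1'-g_2'=6(v_1-v_2)(v_1+v_2-\tfrac43).$$
When $v_1+v_2=4/3$, the common value of $g'$ is $-6v_1v_2\ne0$, and
$$g_1''-g_2''=24(v_1-v_2)(v_1v_2-\tfrac19).$$
Write the difference of the two graphs as $F(s)=\sum_kf_ks^k$, with $s=\eta^2$. For $v_{1,2}=(2\pm\sqrt3)/3$ one has $f_0=f_1=f_2=0$. These orbits have different $p$, so $F\not\equiv0$ by the upper bound. Choose $s_0>0$ with $F(s_0)\ne0$, so small that both orbits reach $\eta=\sqrt{s_0}$ before time $\min(T,\pi)/2$, with $\dot\eta>0$ throughout.

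Now make three successive perturbations, each small enough to preserve the earlier strict inequalities. First change $v_1v_2$, keeping $v_1+v_2$ fixed, so that $f_2F(s_0)<0$. Choose $0<s_1<s_0$ with $F(s_1)F(s_0)<0$. Next change $v_1+v_2$ so that $f_1F(s_1)<0$, and choose $0<s_2<s_1$ with $F(s_2)F(s_1)<0$. Last change one $X$ so that $f_0F(s_2)<0$. Then $F$ has three zeros in $(0,s_0)$. The graphs meet at six points, which both orbits visit in order of increasing $\eta$.
\end{IEEEproof}

\subsection{Spatial Orbits}
Consider the sign vectors
\begin{gather*}
\epsilon_1=(-1,-1,1,1),\qquad\epsilon_2=(-1,1,-1,1),\\
\epsilon_3=(1,-1,-1,1).
\end{gather*}
Together with $\mathbf1$ they form a basis of $\mathbb R^4$, and the entrywise product of any two is the third. Shift four sampling times to have zero sum, and write their vector as $\mathbf t=\sum_k\phi_k\epsilon_k$. Assumption \ref{as2} becomes
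\begin{equation}\label{phi}
|\phi_3|<\phi_2<\phi_1,\qquad\phi_1+\phi_2<\pi/2.
\end{equation}
Put $a_k=\tan\phi_k$, $\hat a=(a_2a_3,a_1a_3,a_1a_2)$, and $K=\prod_k\cos\phi_k$. Expanding $e^{\mathrm i\mathbf t}=K\prod_k(\mathbf 1+\mathrm ia_k\epsilon_k)$ entrywise gives
\begin{equation}\label{walsh}
\begin{aligned}
\cos\mathbf t&=K\Big(\mathbf1-\sum\nolimits_k\hat a_k\epsilon_k\Big),\\
\sin\mathbf t&=K\Big(-a_1a_2a_3\mathbf1+\sum\nolimits_ka_k\epsilon_k\Big).
\end{aligned}
\end{equation}

\begin{lemma}\label{l5}
If the four sampled points $(x_i,z_i)$ are not collinear, they determine $(a_1,a_2,a_3)$ up to a positive factor.
\end{lemma}
\begin{IEEEproof}
These points are the image of the points $(\cos t_i,\sin t_i)$ under an invertible affine map, which preserves ratios of areas. Let $S_i$ be the area of the triangle that omits point $i$, and put $s_{ik}=\sin(|t_i-t_k|/2)$. On the unit circle the triangle $ikl$ has area $2s_{ik}s_{kl}s_{il}$. Therefore
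\begin{align*}
\sqrt{S_1S_2/(S_3S_4)}&=s_{34}/s_{12}=(a_2+a_3)/(a_2-a_3),\\
\sqrt{S_2S_3/(S_1S_4)}&=s_{14}/s_{23}=(a_1+a_2)/(a_1-a_2).
\end{align*}
These fix $a_3/a_2$ and $a_2/a_1$, and $a_1>0$.
\end{IEEEproof}

\begin{theorem}\label{th2}
Under Assumptions \ref{as1} and \ref{as2}, four positions determine every spatial non-axial orbit. Three positions need not, even on arbitrarily short arcs.
\end{theorem}
\begin{IEEEproof}
The second claim is in Proposition \ref{p2}. For the first, suppose two different spatial non-axial orbits share four positions. By Proposition \ref{p1}, $p_1\neq p_2$.

\emph{Step 1: the two timings.} By Fact \ref{f1}, the $z_i$ are not all equal. If the points $(x_i,z_i)$ were collinear, then $x_i=c_0+c_1z_i$ for some constants. By Fact \ref{f1} this relation would hold identically on both orbits, giving $4p_1=c_0=4p_2$. So Lemma \ref{l5} applies.

The two vectors $a$ are thus proportional, and they differ by Lemma \ref{l1}. After relabeling, write them as $\lambda_j\xi$, with $\lambda_1=1/\rho$ and $\lambda_2=\rho>1$. Put $X_k=\xi_k^2$. By \eqref{phi},
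\begin{equation}\label{X}
0\le X_3<X_2<X_1,\qquad\rho^2X_2<1.
\end{equation}
Multiply both orbits by a common constant so that $3(p_2-p_1)=1$.

\emph{Step 2: matching the positions.} For either orbit put $\bar P=KP\lambda^2$ and $\bar Q=KQ\lambda$, and let $\varpi=\xi_1\xi_2\xi_3$. By \eqref{sol} and \eqref{walsh}, the vector of sampled values of $x$ is
$$(4p+\bar P\lambda^{-2}-\bar Q\varpi\lambda^2)\mathbf1+\sum\nolimits_k(\bar Q\xi_k-\bar P\hat\xi_k)\epsilon_k.$$
The vectors $\xi$ and $\hat\xi$ are independent, because $\xi_2\hat\xi_3-\xi_3\hat\xi_2=\xi_1(X_2-X_3)>0$. So $\bar P$ and $\bar Q$ are common to the two orbits. Put
$$B=(\rho-\rho^{-1})\bar P,\quad R=(\rho-\rho^{-1})\bar Q\varpi,\quad\sigma=\rho+\rho^{-1}.$$
Equality of the coefficients of $\mathbf1$ gives
\begin{equation}\label{BR}
B+R=\frac{4}{3\sigma}.
\end{equation}
The $\epsilon_k$-coefficient of the sampled values of $\eta$ is
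$$3p\arctan(\lambda\xi_k)+\bar P\xi_k/\lambda+\bar Q\lambda\hat\xi_k.$$
Equate these for the two orbits and multiply by $\xi_k$. This gives
\begin{equation}\label{three}
R-BX_k+\int_0^\rho\frac{X_k\,\nu(v)}{1+v^2X_k}\,dv=0,\quad k=1,2,3,
\end{equation}
where $\nu=1$ on $(0,1/\rho)$ and $\nu=3p_2$ on $(1/\rho,\rho)$.

Let $e_1=X_1+X_2+X_3$, $e_3=X_1X_2X_3$, and $W(v)=\prod_k(1+v^2X_k)^{-1}$. At each node $X=X_k$,
$$\frac{X}{1+v^2X}=W\big[e_3v^4+(1+e_1v^2)X-v^2X^2\big].$$
Indeed, the right side times $1+v^2X$ equals $X-v^4W\prod_k(X-X_k)$. So \eqref{three} says that a polynomial of degree at most two has three distinct zeros. Its coefficients must vanish. With integrals over $(0,\rho)$, this means
\begin{equation}\label{mom}
\begin{gathered}
\int v^2W\nu\,dv=0,\qquad B=\int W\nu\,dv,\\
R=-e_3\int v^4W\nu\,dv.
\end{gathered}
\end{equation}
The first identity forces $\nu<0$ on $(1/\rho,\rho)$.

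\emph{Step 3: the contradiction.} Let $c=(\sigma^2-1)/3$. This is the mean of $v^2$ over $(1/\rho,\rho)$, and $1<c<\rho^2$. By \eqref{X}, $e_3c<X_1$. Hence $\widetilde W=(1+e_3cv^2)W$ is positive, decreasing, and at most one. From \eqref{mom},
$$B+R=\int_0^\rho(1-v^2/c)\,\widetilde W\nu\,dv.$$
On $(1/\rho,\rho)$ the factor $1-v^2/c$ decreases and has mean zero, so its integral against $\widetilde W$ is nonnegative. Since $\nu$ is a negative constant there, this interval contributes at most zero. Therefore
$$B+R\le\int_0^{1/\rho}(1-v^2/c)\,dv=\frac{\sigma}{\sigma^2-1}<\frac4{3\sigma},$$
where the last step uses $\sigma>2$. This contradicts \eqref{BR}.
\end{IEEEproof}

\begin{remark}
The last inequality becomes an equality as $\rho\to1$. The proof thus uses the ratio $3:4$ of the drift and offset terms in \eqref{sol} with no margin.
\end{remark}

\subsection{Generic Orbits}
\begin{theorem}\label{th3}
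Suppose Assumptions \ref{as1} and \ref{as2} hold, and take $t_1=0$.

(i) For almost every planar initial state and choice of times, four positions determine the orbit. However, there is a nonempty open set of planar triples, each shared by two different orbits.

(ii) For almost every spatial initial state and choice of times, three positions determine the orbit.
\end{theorem}
\begin{IEEEproof}
Let $\Psi$ send the in-plane initial state and $(t_2,t_3)$ to the three in-plane positions. It is an analytic map from a connected open subset of $\mathbb R^6$ to $\mathbb R^6$. By Lemma \ref{l1}, the first and last positions can replace the state as coordinates. So $\Psi$ is regular exactly when the middle position, with the ends fixed, is a regular function of the two times.

For the family \eqref{fam}, the Jacobian of $(t,\alpha)\mapsto(x,\eta)$ at $t=0$ is $-\dot\eta(0)h'(\alpha)$. For $\alpha<\alpha_0$ one has $P>0$, so $\dot\eta(0)=3p+P>\eta(\alpha)/\alpha>0$. Choose a regular value of $h$ in Proposition \ref{p2}. The inverse function theorem, applied at both transfers, gives the open set in (i).

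In particular, the Jacobian of $\Psi$ vanishes only on a null set, so preimages of null sets are null. The critical values form a null set by Sard's theorem. Hence almost every argument is sent to a regular value, whose preimages are isolated and so countable. Fix such an argument, with $x$ nonconstant.

For (i), only countably many other orbits share the first three positions. On bounded time intervals, each meets the true orbit only finitely often. This is clear if its $x$ is constant. Otherwise, infinitely many meetings would occur on one pair of monotone arcs, and Rolle's theorem would give $q_1=\pm q_2$ at infinitely many levels. Then \eqref{cubic} would vanish identically, so that $p_1=p_2$, $E_1=E_2$, and the sign is positive. The orbits would have equal velocities at a common point and would coincide. Thus only countably many values of $t_4$ fail.

For (ii), the vector $(z_1,z_2,z_3)$ ranges over the plane with normal
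$$\big(\sin(t_3-t_2),\,-\sin t_3,\,\sin t_2\big).$$
By the law of sines, this plane determines the triangle with angles $t_3-t_2$, $\pi-t_3$, and $t_2$, and hence the times. A competing orbit has one of countably many timings, which differs from the true one by Lemma \ref{l1}. So it can exist only if $(z_1,z_2,z_3)$ lies on one of countably many lines in the plane.

In both cases the exceptional set is a projection of a Borel set, hence measurable, and Fubini's theorem completes the proof.
\end{IEEEproof}

\section{Numerical Examples}
\subsection{Two Transfers Through One Waypoint}
Let the TS be at an altitude of $400$ km, so that the time unit is about $884$ s. Let the CS move from $(x,y)=(1,1)$ km to $(1,-1)$ km. This is \eqref{fam} with $\alpha_0=2/3$, and
$$h(0.1)\simeq0.084,\quad h(0.3)\simeq0.152,\quad h(0.6)\simeq0.045.$$
The waypoint $(1.1,0)$ km is reached for $\alpha\simeq0.125$ and for $\alpha\simeq0.504$. The flight times are about $220$ s and $890$ s. This is a counterexample to Theorem 1 of \cite{sh}.

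The example also bears on the collision test in Section IV-B of \cite{sh}, which inspects only the two extreme flight times. Here the chord and all transfers with $\alpha\ge\alpha_0$ lie in $x\le1$ km. So does the region enclosed by the two extreme arcs. A keep-out disk of radius $50$ m about the waypoint misses that region, yet both transfers above pass through its center.

\subsection{Two Orbits With Sixfold Contact}
The pair used in Step 4 of Theorem \ref{th1} has $Q=\eta_0=0$ and
$$p=-5\pm3\sqrt3,\qquad P=21\mp12\sqrt3.$$
By \eqref{taylor}, both paths have the expansion
$$x=1-y^2/24-y^4/10368+O(y^6).$$
Their speeds at the apsis differ by the factor $7+4\sqrt3\simeq13.9$, and they drift in opposite directions. The ambiguity left by six positions can therefore be between very different motions.

\subsection{Discussions}
Table \ref{tab} collects the results. The generic spatial entry cannot be lowered, because two positions can be joined with any flight time in $(0,\pi)$.

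\begin{table}[ht]
\caption{Least number of ordered, untimed positions that determine a CW orbit within half a period.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Orbit & Always & Almost always\\
\hline
Planar & 7 & 4\\
Spatial, non-axial & 4 & 3\\
\hline
\end{tabular}
\end{table}

Axial orbits must be excluded from Theorem \ref{th2}, since oscillations of different amplitudes along one line share any number of positions. Some time limit is also necessary, since adding $(\sin t,1-\cos t,0)$ to $r(t)$ changes no position at the multiples of $2\pi$. It is not claimed that half a period is the largest admissible limit. Finally, it is the orbit that is determined. If it crosses itself at a listed position, the time of that position can remain ambiguous.

\section{Conclusions}
The untimed orbit determination problem has been analyzed for CW arcs shorter than half a period. Seven ordered positions are necessary and sufficient in the worst planar case. Four are necessary and sufficient in the worst spatial non-axial case. Generically four and three suffice, respectively, and three always suffice for a non-axial orbit of known drift. The corresponding numbers for longer arcs and for the exact two-body dynamics are not addressed here.

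\end{document}
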